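# Optimal Communication Complexity of Local Methods on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error for minimizing an average of $L$-smooth, $\mu$-strongly convex functions held by $M$ devices, when heterogeneity is restricted only by a bound $\sigma^2$ on the mean squared local gradient at the optimum. With exact gradients and a distant starting point, accuracy $\epsilon$ takes
$$\Theta\Big(1+\sqrt{\kappa}\,\ln\big(1+(\sigma^2/L\epsilon)^{1/4}\big)\Big),\qquad \kappa=L/\mu,$$
communication rounds. Local steps therefore break the $\sqrt\kappa$ barrier of accelerated gradient descent precisely in the low accuracy regime $\epsilon\gg\sigma^2/L$, which appeared in the first analysis of Local GD. Our bounds cover stochastic gradients and any number of local steps, and the lower bounds hold for all randomized algorithms. The bounds match up to absolute constants, except for a factor $\ln M$ in the exponent of one noise term.

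## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big\},\tag{1}$$
where $f_m$ is $L$-smooth, $\mu$-strongly convex and accessible only to device $m$. Let $x_*$ be the minimizer and $\kappa=L/\mu$. The devices communicate $R$ times and compute $H$ gradients each per round. Their data may be unrelated, as is common in federated learning.

Khaled, Mishchenko and Richtárik [1] proposed to measure heterogeneity by
$$\sigma^2=\frac1M\sum_{m=1}^M\|\nabla f_m(x_*)\|^2 .$$
For convex functions they proved that Local GD matches the communication complexity of gradient descent when $\epsilon\ge3\sigma^2/L$. Their experiments on $\ell_2$-regularized logistic regression, an instance of (1), show more than a tie: at low accuracy, local steps save many rounds. This raises two questions. Can a small $\sigma$ alone make local steps better than every method without them? And does the threshold $\sigma^2/L$ belong to Local GD or to the problem?

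We show that it can, and that the threshold belongs to the problem. Let $s^2$ be the variance of the stochastic gradients. For a distant starting point, enough local steps and $R\le\sqrt\kappa/\ln M$, the best possible error is
$$\Theta\Big(\frac{L\sigma^2}{\mu^2R^4}+\frac{Ls^2}{\mu^2HR^3}\Big).\tag{2}$$
It is attained by restarting Algorithm 1, which needs neither $\sigma$ nor $s$. Theorem 1 covers all values of the parameters.

> **Algorithm 1** (Local method with a growing proximal term)
>
> **Input:** $H$, $R$ and local models $x_0^1,\dots,x_0^M$.
>
> Set $z_0^m=x_0^m$, $u_1^m=0$, $y_1=0$. Let $a_t=2t-1$, $\ \beta_t=5L+\mu t^2/2$, $\ \rho_r=\mu(r-1)/6$.
>
> **For** $r=1,\dots,R$:
>
> 1. For $t=(r-1)H+1,\dots,rH$, each device $m$ computes
> $$\begin{aligned}q_t^m&=(1-a_t/t^2)\,x_{t-1}^m+(a_t/t^2)\,z_{t-1}^m,\\ g_t^m&=\text{a stochastic gradient of }f_m\text{ at }q_t^m,\\ z_t^m&=\frac{\beta_{t-1}z_{t-1}^m+a_t(\mu q_t^m+\rho_ry_r+u_r^m-g_t^m)}{\beta_{t-1}+a_t(\mu+\rho_r)},\\ x_t^m&=(1-a_t/t^2)\,x_{t-1}^m+(a_t/t^2)\,z_t^m.\end{aligned}$$
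> 2. If $r<R$, let $w_r^m$ be the average of this round's $z_t^m$ with weights $a_t$, and communicate:
> $$y_{r+1}=\frac1M\sum_m w_r^m,\qquad u_{r+1}^m=u_r^m-\frac{\mu(2r-1)}6\,(w_r^m-y_{r+1}).$$
>
> **Output:** $x_{HR}^1,\dots,x_{HR}^M$.

Earlier work suggested that $\sigma$ is too weak a measure to yield such a gain. For $\mu=0$, the rate of [1] is tight for Local GD [4, 5], and accelerated minibatch SGD is optimal among zero-respecting methods even when $\sigma=0$ [5]. Much subsequent work has therefore assumed similar Hessians, see e.g. [8, 9]. For $\mu>0$, ProxSkip [6] needs $O(\sqrt\kappa\ln(1/\epsilon))$ rounds. This matches the lower bound of [7], in which $\sigma$ is unrestricted, but does not improve on accelerated GD.

To our knowledge, the dependence on $\sigma$ for $\mu>0$ has remained open. Up to logarithms, the bound for Local SGD contains the terms $L\sigma^2/(\mu^2R^2)$ and $Ls^2/(\mu^2HR^2)$ [2]. The lower bound of Woodworth, Patel and Srebro [3] for zero-respecting methods has a heterogeneity term of order $(\mu\sigma^2/L^2)e^{-O(R/\sqrt\kappa)}$. For $R\le\sqrt\kappa$ this is smaller than the true value by a factor $\kappa^3/R^4$. For identical convex functions, the minimax rate was found up to factors of $\ln M$ in [10].

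Our proofs build on known ideas. Accelerated primal-dual methods [11] and communication sliding [12, 13] reduce the disagreement between devices quickly under strong convexity. The rate $R^{-2}$ for this disagreement in [12] is the origin of our $R^{-4}$ upper bound. The inner loop and the restarts follow [14], and the proximal term and control variates resemble those of [15, 16]. Our version has no term of order $\mu\|x_0-x_*\|^2/R^2$, which would prevent (2). The lower bound uses links split between devices [7], random directions with flat zones [17], and an oracle that rarely reveals the next direction [10, 18]. Its new ingredient is a second, coarser chain, which adds neither heterogeneity nor noise but turns a distance $D$ to the optimum into an error of order $LD^2/R^2$.

## 2 Complexity of Local Methods

### 2.1 Assumptions and notation

Write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ and $f_*=f(x_*)$.

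**Assumption 1.** We have $0<\mu\le L/2$, and for all $m,x,y$,
$$\tfrac\mu2\|x-y\|^2\le D_{f_m}(x,y)\le\tfrac L2\|x-y\|^2 .$$
Moreover, $\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\sigma^2$, and a point $x_0$ with $\|x_0-x_*\|\le B$ is given.

**Assumption 2.** Queried at $x$, the oracle of device $m$ uses fresh randomness to return $g$ with $\mathbb Eg=\nabla f_m(x)$ and $\mathbb E\|g-\nabla f_m(x)\|^2\le s^2$.

An *algorithm* runs for $R$ rounds. In each round, every device makes $H$ adaptive queries to its own oracle, and then all information is shared. Queries and output may be arbitrary randomized functions of the available information. Put $T=HR$. The minimax error is
$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E f(x_{\rm out})-f_* .$$

For local models $X=(x^1,\dots,x^M)$, define
$$\hat x=\frac1M\sum_m x^m,\qquad V(X)=\frac1M\sum_m\|x^m-\hat x\|^2,\qquad\Delta(X)=\frac1M\sum_mD_{f_m}(x^m,x_*).$$
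The letters $c$ and $C$ denote positive absolute constants, which may change between statements. Assumptions 1 and 2 hold throughout.

### 2.2 Analysis

We begin with one run of Algorithm 1. The important feature is the weight $R^2$ on the variance of the local models.

**Lemma 1.** The output $X_T$ of Algorithm 1 satisfies
$$\mathbb E\Big[\Delta(X_T)+\frac{\mu R^2}{24}V(X_T)\Big]\le\frac{5L}{2T^2}\cdot\frac1M\sum_m\|x_0^m-x_*\|^2+\frac{6\sigma^2}{\mu R^2}+\frac{9s^2}{2\mu T}.$$

Restarts make the first term decay exponentially. Let
$$T_0=\lceil4\sqrt\kappa\rceil,\quad H_0=\min\{H,T_0\},\quad R_0=\lceil T_0/H_0\rceil,\quad N_0=\lfloor T/(2T_0)\rfloor .$$
The *restarted method with parameters $(H,R)$* starts all devices at $x_0$. It runs Algorithm 1 $N_0$ times with parameters $(H_0,R_0)$, and then once with $(H,R)$. Each run starts from the local models returned by the previous one.

**Lemma 2.** The restarted method uses at most $2R$ rounds of $H$ queries, and its output $X$ satisfies
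$$\mathbb E\Big[\Delta(X)+\frac{\mu R^2}{24}V(X)\Big]\le\Gamma:=\frac{7L\|x_0-x_*\|^2}{T^2}e^{-T/(10\sqrt\kappa)}+\frac{10\sigma^2}{\mu R^2}+\frac{8s^2}{\mu T}.$$
In particular, $\mathbb Ef(\hat x)-f_*\le\max\{2,\,24\kappa/R^2\}\,\Gamma$.

Each term of $\Gamma$ reflects an obstacle for all algorithms: limited computation, heterogeneity, or noise. One construction yields all three lower bounds.

**Lemma 3.** Let $M\ge2$. Suppose that an integer $J\ge1$ and a number $0<D\le B$ satisfy one of the following:

- (a) $J=H$;
- (b) $J=1$ and $D\le\sigma/(390\mu R)$;
- (c) $D^2\le s^2/(130\mu^2TM^{1/J})$.

Then
$$\mathcal E\ge c\,\frac{LD^2}{R^2}\,e^{-CJR/\sqrt\kappa}.$$
In cases (a) and (c), all devices in the hard instance have the same minimizer. In cases (a) and (b), the gradients are exact.

To state the main result, put
$$\mathcal D(a)=B^2e^{-aT/\sqrt\kappa}+\min\Big\{B^2,\frac{\sigma^2}{\mu^2R^2}\Big\}e^{-aR/\sqrt\kappa},\qquad\mathcal S=\min\Big\{LB^2,\frac{sB}{\sqrt{MT}},\frac{s^2}{\mu MT}\Big\}.$$

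**Theorem 1.** For all $M\ge2$ and all integers $H,R,J\ge1$,
$$\mathcal E\le\frac{CL}{R^2}\Big[\mathcal D(c)+\min\Big\{B^2,\frac{s^2}{\mu^2T}\Big\}e^{-cR/\sqrt\kappa}\Big]+C\mathcal S,\tag{3}$$
$$\mathcal E\ge\frac{cL}{R^2}\Big[\mathcal D(C)+\min\Big\{B^2,\frac{s^2}{\mu^2TM^{1/J}}\Big\}e^{-CJR/\sqrt\kappa}\Big]+c\,\mathcal S.\tag{4}$$

For $J=\lceil\ln M\rceil$ we have $M^{1/J}\le e$. The bounds therefore agree, up to the values of the constants, if $s=0$, if $M$ is bounded, or if $R\le\sqrt\kappa/\ln M$. They also agree if $R\ge C\sqrt\kappa\ln M$, because $\mathcal S$ then dominates the other noise term. In the remaining window, a factor $\ln M$ in one exponent is left open.

### 2.3 Local methods vs GD

We first translate Theorem 1 into a number of rounds in the setting of exact gradients.

**Corollary 1.** Let $s=0$ and $M\ge2$. The least $R$ for which $\mathcal E\le\epsilon$ holds with some $H$ is
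$$\Theta\Big(1+\sqrt\kappa\,\ln\Big(1+\min\Big\{\Big(\frac{\mu B^2}\epsilon\Big)^{1/2},\Big(\frac{\sigma^2}{L\epsilon}\Big)^{1/4}\Big\}\Big)\Big).$$
This order is attained with $T=O(\sqrt\kappa\ln(2+LB^2/\epsilon))$ gradients per device. With $H=1$, the least $R$ is $\Theta\big(1+\sqrt\kappa\ln(1+(\mu B^2/\epsilon)^{1/2})\big)$ for every $\sigma$.

Suppose that $\epsilon\le\mu B^2$. Every method without local steps then needs $\Omega(\sqrt\kappa)$ rounds. If $\epsilon\le\sigma^2/L$, so does every local method. If $\epsilon\ge\sigma^2/L$, the optimal number of rounds is
$$\Theta\Big(1+\sqrt\kappa\,\Big(\frac{\sigma^2}{L\epsilon}\Big)^{1/4}\Big).$$
So $o(\sqrt\kappa)$ rounds suffice, as $\kappa\to\infty$, if and only if $\sigma^2=o(L\epsilon)$. The saving costs at most a logarithmic factor more gradients than accelerated GD.

As $\mu\to0$ the gain disappears, in agreement with [5]. The threshold explains why regularization does not restore it. Adding $\frac{\epsilon}{2B^2}\|x-x_0\|^2$ moves the optimum to a point whose suboptimality can be of order $\epsilon$. The local gradients can then change by order $L\epsilon$ in mean square, which puts the new problem at the threshold.

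### 2.4 Local methods vs Minibatch SGD

Accelerated minibatch SGD has error $O(LB^2R^{-2}e^{-cR/\sqrt\kappa}+\mathcal S)$. Local steps replace the initial distance $B^2$ in this bound by
$$B^2e^{-cT/\sqrt\kappa}+\frac{\sigma^2}{\mu^2R^2}+\frac{s^2}{\mu^2T}$$
whenever the latter is smaller. Outside the window noted above, Theorem 1 shows that they can do no more.

A shared minimizer is also strictly weaker than identical data. With identical functions and large $T$, a single device reaches error $O(s^2/(\mu T))$ without communicating. With $\sigma=0$ only, the error (2) is larger by a factor $\kappa/R^2$.

Finally, the number of rounds needed for a linear speedup in $M$ is determined with no logarithmic gap.

**Corollary 2.** Let $s>0$, $M\ge2$ and $\epsilon=s^2/(\mu MT)$. Suppose that $B^2\ge(\sigma^2+s^2/T)/\mu^2$ and $T\ge C\sqrt\kappa\ln(LB^2/\epsilon)$. Put
$$R_*=\sqrt\kappa\,\ln\Big(M+\frac{\sigma^2}{L\epsilon}\Big).$$
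If $R\ge CR_*$, then $\mathcal E\le C\epsilon$. Conversely, for every $K\ge1$ there is $c_K>0$ such that $\mathcal E\le K\epsilon$ implies $R\ge c_KR_*$.

## References

[1] A. Khaled, K. Mishchenko, P. Richtárik. First analysis of Local GD on heterogeneous data. arXiv:1909.04715, 2019.

[2] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[3] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[4] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

[5] K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.

[6] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

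[7] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[8] K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[9] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663, 2026.

[10] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[11] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.

[12] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program., 2020.

[13] G. Lan, Y. Ouyang, Y. Zhou. Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization. SIAM J. Optim., 2023.

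[14] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. SIAM J. Optim., 2012 and 2013.

[15] T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.

[16] S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. ICML, 2020.

[17] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[18] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[19] G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.

# Supplementary Material

## 3 Proofs

Tuples of $M$ vectors carry the inner product $\langle X,Z\rangle=\frac1M\sum_m\langle x^m,z^m\rangle$. The function $F(X)=\frac1M\sum_mf_m(x^m)$ is then $L$-smooth and $\mu$-strongly convex, with $\nabla F(X)=(\nabla f_m(x^m))_m$. Let $P$ be the orthogonal projection onto tuples with zero mean, so that $V(X)=\|PX\|^2$. Put $X_*=(x_*,\dots,x_*)$ and $U_*=\nabla F(X_*)$. Then
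$$PU_*=U_*,\qquad\|U_*\|\le\sigma,\qquad\Delta(X)=F(X)-f_*-\langle U_*,X\rangle .$$

We need two auxiliary facts.

**Lemma 4.** For every $X$,
$$\Delta(X)\ge\tfrac\mu2\|X-X_*\|^2\quad\text{and}\quad f(\hat x)-f_*\le2\Delta(X)+LV(X).$$

*Proof.* The first claim is strong convexity. The function $\psi_m=D_{f_m}(\cdot,x_*)$ is nonnegative and $L$-smooth, so $\|\nabla\psi_m\|^2\le2L\psi_m$. Smoothness and Young's inequality give
$$\psi_m(\hat x)\le\psi_m(x^m)+\frac{\|\nabla\psi_m(x^m)\|^2}{2L}+L\|x^m-\hat x\|^2\le2\psi_m(x^m)+L\|x^m-\hat x\|^2 .$$
Now average over $m$ and use $\nabla f(x_*)=0$. ∎

**Lemma 5.** Fix $\ell,B'>0$. For a finite convex function $h$, let
$$\mathcal Mh(x)=\min_{\|y\|\le B'}\Big\{h(y)+\frac\ell2\|x-y\|^2\Big\},$$
and let $y_h(x)$ be the minimizer. Then $\mathcal Mh$ is convex and $\ell$-smooth, with gradient $\ell(x-y_h(x))$. For another finite convex function $h'$:

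1. If $h'\ge h$ with equality at $y_h(x)$, then $\nabla\mathcal Mh'(x)=\nabla\mathcal Mh(x)$.
2. If $h'-h$ is $\Lambda$-Lipschitz, then $\|\nabla\mathcal Mh'(x)-\nabla\mathcal Mh(x)\|\le\Lambda$.

*Proof.* The opening claims are standard properties of the Moreau envelope. In item 1, $y_h(x)$ also solves the problem for $h'$. For item 2, write $y=y_h(x)$ and $y'=y_{h'}(x)$. Adding the strong convexity inequalities at the two minimizers gives
$$\ell\|y-y'\|^2\le(h'-h)(y)-(h'-h)(y')\le\Lambda\|y-y'\|.\qquad∎$$

### Proof of Lemma 1

Capital letters denote the tuples of iterates, and $Y_r=(y_r,\dots,y_r)$. Define $W_R$, $y_{R+1}$ and $U_{R+1}$ by the formulas in step 2. Every $U_r$ has zero mean.

**One step.** Let $t$ belong to round $r$, and put $\eta_t=G_t-\nabla F(Q_t)$. We have
$$t^2X_t=(t-1)^2X_{t-1}+a_tZ_t,\qquad X_t-Q_t=\frac{a_t}{t^2}(Z_t-Z_{t-1}),\qquad a_t^2\le4t^2 .$$
Bound $F(X_t)$ by smoothness at $Q_t$. Then bound the linearization at $X_{t-1}$ by convexity, and at $X_*$ by strong convexity. This gives
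$$\begin{aligned}t^2(F(X_t)-f_*)\le{}&(t-1)^2(F(X_{t-1})-f_*)+a_t\langle\nabla F(Q_t),Z_t-X_*\rangle\\&-\frac{a_t\mu}2\|Q_t-X_*\|^2+2L\|Z_t-Z_{t-1}\|^2 .\end{aligned}\tag{5}$$

The tuple $Z_t$ minimizes the quadratic
$$a_t\Big[\langle G_t-U_r,Z\rangle+\frac\mu2\|Z-Q_t\|^2+\frac{\rho_r}2\|Z-Y_r\|^2\Big]+\frac{\beta_{t-1}}2\|Z-Z_{t-1}\|^2,$$
whose curvature is $\beta_{t-1}+a_t(\mu+\rho_r)=\beta_t+a_t(\rho_r+\mu/2)$. Comparing its values at $Z_t$ and $X_*$, and dropping a nonpositive term, we get
$$\begin{aligned}a_t\langle G_t-U_r,Z_t-X_*\rangle\le{}&\frac{a_t\mu}2\|Q_t-X_*\|^2+a_t\Psi_r(Z_t)-\frac{\beta_{t-1}}2\|Z_t-Z_{t-1}\|^2\\&+\frac{\beta_{t-1}}2\|Z_{t-1}-X_*\|^2-\frac{\beta_t}2\|Z_t-X_*\|^2,\end{aligned}\tag{6}$$
where
$$\Psi_r(Z)=\frac{\rho_r}2\|y_r-x_*\|^2-\frac{\rho_r}2\|Z-Y_r\|^2-\Big(\frac{\rho_r}2+\frac\mu4\Big)\|Z-X_*\|^2 .$$

Let $E_t=t^2(F(X_t)-f_*)+\frac{\beta_t}2\|Z_t-X_*\|^2$. Combine (5) and (6), use $\langle U_r,X_*\rangle=0$, and apply Young's inequality to $-a_t\langle\eta_t,Z_t-Z_{t-1}\rangle$. The result is
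$$E_t-E_{t-1}\le a_t\langle U_r,Z_t\rangle+a_t\Psi_r(Z_t)+\nu_t,\tag{7}$$
with
$$\nu_t=-a_t\langle\eta_t,Z_{t-1}-X_*\rangle+\frac{a_t^2\|\eta_t\|^2}{2(\beta_{t-1}-4L)} .$$
We have $2(\beta_{t-1}-4L)\ge\mu(2+(t-1)^2)$ and, by Cauchy–Schwarz, $a_t^2\le\frac92(2+(t-1)^2)$. Hence $\mathbb E\nu_t\le9s^2/(2\mu)$.

**One round.** The weights in round $r$ sum to $\bar a_r=H^2(2r-1)$. Since $\Psi_r$ is concave, the terms $a_t\Psi_r(Z_t)$ sum to at most $\bar a_r\Psi_r(W_r)$. Moreover,
$$\|W_r-Y_r\|^2\ge\|PW_r\|^2,\qquad\|W_r-X_*\|^2=\|y_{r+1}-x_*\|^2+\|PW_r\|^2 .$$
The inequality $(r+2)(2r-1)\ge r(2r+1)$ says that $(\rho_r+\mu/2)\bar a_r\ge\rho_{r+1}\bar a_{r+1}$. Therefore
$$\bar a_r\Psi_r(W_r)\le\frac{\rho_r\bar a_r}2\|y_r-x_*\|^2-\frac{\rho_{r+1}\bar a_{r+1}}2\|y_{r+1}-x_*\|^2-\frac{\mu(2r+1)}{12}\bar a_r\|PW_r\|^2 .\tag{8}$$

The control variates satisfy $U_{r+1}=U_r-\frac{\mu}{6H^2}\bar a_rPW_r$. So for every $U$ with zero mean,
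$$\bar a_r\langle U_r-U,W_r\rangle=\frac{3H^2}\mu\big(\|U_r-U\|^2-\|U_{r+1}-U\|^2\big)+\frac{\mu(2r-1)}{12}\bar a_r\|PW_r\|^2 .\tag{9}$$
The last term of (8) absorbs the last term of (9).

**All rounds.** Sum (7) over $t$ and use (8) and (9). Since $\rho_1=0$, $U_1=0$ and $\sum_r\bar a_rW_r=T^2X_T$,
$$T^2\big(F(X_T)-f_*-\langle U,X_T\rangle\big)\le\frac{5L}2\|X_0-X_*\|^2+\frac{3H^2}\mu\|U\|^2+\sum_{t=1}^T\nu_t .$$
This holds for every realization and every $U$ with zero mean, so we may take $U=U_*-\frac{\mu R^2}{12}PX_T$. The bracket on the left becomes $\Delta(X_T)+\frac{\mu R^2}{12}V(X_T)$, while
$$\frac{3}{\mu R^2}\|U\|^2\le\frac{6\sigma^2}{\mu R^2}+\frac{\mu R^2}{24}V(X_T).$$
Divide by $T^2$ and take expectations. ∎

### Proof of Lemma 2

If $H\ge T_0$, then $R_0=1$. The short runs then need no communication and use at most $T/2$ queries per device. If $H<T_0$, then $HR_0\le2T_0$, so they use $N_0R_0\le R$ rounds. The long run uses $R$ more.

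Each short run has at least $T_0$ steps, and $5\kappa/T_0^2\le5/16<1/e$. By Lemmas 1 and 4, a short run from $X$ to $X'$ satisfies
$$\mathbb E\|X'-X_*\|^2\le\frac1e\,\mathbb E\|X-X_*\|^2+\frac{12\sigma^2}{\mu^2R_0^2}+\frac{9s^2}{\mu^2T_0}.$$
The long run therefore starts at mean squared distance at most
$$e^{-N_0}\|x_0-x_*\|^2+\frac{24\sigma^2}{\mu^2R_0^2}+\frac{18s^2}{\mu^2T_0},$$
where the last two terms are absent if $N_0=0$.

If $N_0\ge1$, then $T\ge T_0$ and $HR_0\ge T_0$, which give
$$\frac\kappa{T^2R_0^2}\le\frac1{16R^2},\qquad\frac\kappa{T^2T_0}\le\frac1{16T}.$$
Also $N_0\ge T/(10\sqrt\kappa)-1$. Substituting these bounds into Lemma 1 proves the first claim. The second follows from Lemma 4. ∎

### Proof of Lemma 3

**Step 1: parameters.** Take $x_0=0$, and put
$$\bar R=16R,\qquad N=2\bar R+1,\qquad n=(2N-1)J\le65RJ,$$
$$\ell=L/8,\qquad\omega=\min\{n,\sqrt\kappa/16\},\qquad\zeta=\frac\omega{1+\omega}.$$
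Let $v_1,\dots,v_n>0$ be proportional to $\zeta^i$, with $\sum_iv_i^2=D^2$, and let $\lambda_i=\mu\sum_{j=i}^nv_j$. Then
$$\lambda_i\le\mu\sqrt n\,D,\qquad\lambda_i\le\mu(1+\omega)v_i .$$
For $i\ge2$ we have $v_{i-1}-v_i=v_i/\omega$. Since $16\omega(1+\omega)\le\sqrt\kappa+\kappa/16<\kappa$, it follows that $2\lambda_i/\ell<v_{i-1}-v_i$. Fix $\delta>0$ such that
$$\delta\le\frac{v_n}{6N},\qquad2\delta<v_{i-1}-v_i-\frac{2\lambda_i}\ell\quad(2\le i\le n).\tag{10}$$
We use Lemma 5 with $B'=D+2\mu nD/\ell$.

**Step 2: the two chains.** Let $e_1,\dots,e_n$ be a uniformly random orthonormal system in $\mathbb R^d$, and let $e_0=0$. In this proof, $y_i$ denotes $\langle e_i,y\rangle$. The minimizer will be $x_*=\sum_iv_ie_i$. All congruences are modulo 2.

The *short links* are
$$h_1(y)=-\lambda_1y_1,\qquad h_i(y)=\lambda_i\max\{0,\ y_{i-1}-y_i-2\delta\}\quad(2\le i\le n).$$
For $b\in\{0,1\}$ and $0\le j\le n$, let
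$$\phi_b^j=\mathcal M\Big(\sum_{i\le j,\ i\equiv b}h_i\Big).$$

For $1\le k\le N$, let $I_k=\{(2k-2)J+1,\dots,(2k-1)J\}$. Consecutive blocks are separated by $J$ indices. Put
$$\theta_0(y)=1,\qquad\theta_k(y)=\frac{\sum_{i\in I_k}v_iy_i}{\sum_{i\in I_k}v_i^2}.$$
The *long links* are the constraints defining the sets
$$K_b^j=\Big\{y:\ \|y\|\le B',\ \ \theta_k(y)\ge\theta_{k-1}(y)-\frac1{3N}\ \text{ for all }1\le k\le j,\ k\equiv b\Big\}.$$
These sets contain $x_*$, because $\theta_k(x_*)=1$. By (10),
$$|y_i|\le\delta\ \text{ for all }i\in I_k\quad\Longrightarrow\quad|\theta_k(y)|\le\frac1{6N}.\tag{11}$$

A device $m\equiv b$ receives
$$f_m(x)=\frac\mu2\|x\|^2+\alpha_{m,0}\phi_0^n(x)+\alpha_{m,1}\phi_1^n(x)+\frac\ell2\operatorname{dist}^2(x,K_b^N).$$
In cases (a) and (c), all weights $\alpha$ equal 1. In case (b), $\alpha_{m,b}=M/M_b$ and $\alpha_{m,1-b}=0$, where $M_b\ge M/3$ is the number of devices of parity $b$. In every case, each of the two weights averages to 1 over the devices.

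**Step 3: Assumption 1 holds.** Each $f_m$ is $\mu$-strongly convex, with smoothness constant at most $\mu+4\ell\le L$.

Let $\gamma_b=\sum_{i\equiv b}\lambda_i(e_{i-1}-e_i)$. Its summands are orthogonal, so $\|\gamma_b\|\le\sqrt2\mu nD$. The point $y=x_*-\gamma_b/\ell$ therefore has norm at most $B'$. By (10), $y_{i-1}-y_i>2\delta$ for all $i\ge2$ of parity $b$. So $\sum_{i\equiv b}h_i$ has gradient $\gamma_b$ at $y$, and $y$ is the minimizer defining $\phi_b^n(x_*)$. Hence $\nabla\phi_b^n(x_*)=\gamma_b$.

Since $\gamma_0+\gamma_1=-\mu x_*$, the point $x_*$ minimizes $\frac\mu2\|\cdot\|^2+\phi_0^n+\phi_1^n$. Both distance terms vanish there. So $x_*$ minimizes $f$, and
$$f(x)-f_*\ge\frac\ell6\big(\operatorname{dist}^2(x,K_0^N)+\operatorname{dist}^2(x,K_1^N)\big).\tag{12}$$
Also $\|x_*\|=D\le B$. In cases (a) and (c), $\nabla f_m(x_*)=0$ for all $m$. In case (b),
$$\|\nabla f_m(x_*)\|\le\mu D+3\sqrt2\mu nD\le6\mu nD\le390\mu RD\le\sigma .$$

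**Step 4: the oracle.** Let $\pi=1$ in cases (a) and (b), and $\pi=\min\{1,JM^{-1/J}/H\}$ in case (c). For a device $m\equiv b$, put
$$G^j=\alpha_{m,0}\nabla\phi_0^j+\alpha_{m,1}\nabla\phi_1^j .$$
Let $j(x)$ be the least $j\ge1$ with $G^j(x)=G^n(x)$. The oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$ and returns
$$\mu x+\ell\big(x-\operatorname{proj}_{K_b^N}x\big)+G^{j-1}(x)+\frac\xi\pi\big(G^j(x)-G^{j-1}(x)\big),\qquad j=j(x).\tag{13}$$
This answer is unbiased, and it is exact when $\pi=1$. In case (c), Lemma 5 gives $\|G^j-G^{j-1}\|\le\sqrt2\lambda_j$. The variance is then at most
$$2\mu^2nD^2\,\frac{1-\pi}\pi\le130\mu^2D^2TM^{1/J}\le s^2 .$$

**Step 5: phases and levels.** Draw one variable $\xi$ for each of the $MT$ queries in advance, and call a query *successful* if $\xi=1$.

We divide the run into consecutive *phases*. In cases (a) and (b), each round is one phase. In case (c), let $S$ be the largest number of successes on any one device in a given round. We cut that round into $\max\{1,\lceil S/J\rceil\}$ phases, by splitting each device's queries into consecutive, possibly empty groups with at most $J$ successes.

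In case (c), put $\tau=1+(\ln M)/J$. Then $\mathbb Ee^{\tau S}\le M\exp(H\pi e^\tau)\le Me^{eJ}$, so by Jensen's inequality
$$\mathbb ES\le\frac{\ln M+eJ}\tau\le eJ .$$
The expected number of phases is thus at most $4R$ in all cases. With probability at least $3/4$, there are at most $\bar R$ phases. Fix such values of the variables $\xi$, and fix the algorithm's random seed. Only $e_1,\dots,e_n$ remain random.

Consider device $m$ in phase $r$, and let $k\in\{2r-1,2r\}$ have the parity of $m$. We assign a *level* $p$ to each query and a level $p'$ to its answer:

- In cases (a) and (c), $p$ is $(2k-1)J$ plus the number of earlier successes of this device in this phase, and $p'=p+\xi$.
- In case (b), $p=p'$ is the element of $\{2k-1,2k\}$ with the parity of $m$.

In all cases
$$\max I_k=(2k-1)J\le p\le p'\le2kJ<\min I_{k+1}.\tag{14}$$
In particular, all levels in a phase exceed those in earlier phases, and no level exceeds $4\bar RJ<\min I_N$.

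**Step 6: the algorithm does not reach the last block.** A *guess* assigns an integer $j\in\{1,\dots,p+1\}$ to each query, where $p$ is its level. In case (b) we allow only $j=p$. There are at most $n^{MT}$ guesses.

For each guess, define a simulated run of the algorithm. Its answers are given by (13), with the guessed $j$ in place of $j(x)$ and with $K_b^k$ in place of $K_b^N$. When $\xi=0$, the answer involves $G^{j-1}$ but not $G^j$. By induction and (14), a simulated query of level $p$ is a function of $e_1,\dots,e_p$, and its answer is a function of $e_1,\dots,e_{p'}$. The simulated output is a function of $e_1,\dots,e_{4\bar RJ}$.

We attach *test points* to each simulated run. Each test point is a function of $e_1,\dots,e_q$ for the stated index $q$:

1. For a query $x$ of level $p$ on a device of parity $b$, its projection onto $K_b^k$, with $q=p$.
2. For the same query and each $q\in\{p,p+1\}$, the minimizer defining $\phi^q_{q\bmod2}(x)$.
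3. The projection of the output onto $K_0^N$, with $q=4\bar RJ$. Here $K_0^N=K_0^{N-1}$, since $N$ is odd.

Every test point $y$ has norm at most $B'$. Given $e_1,\dots,e_q$, each $e_i$ with $i>q$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Hence
$$\mathbb P(|y_i|>\delta)\le2\exp\big(-(d-n)\delta^2/(2B'^2)\big).$$
Choose $d$ large, depending only on the parameters. By a union bound, with probability at least $2/3$, every test point of every simulated run satisfies $|y_i|\le\delta$ for all $i>q$. Assume this event.

At a test point of type 1, the omitted long links have indices at least $k+2$. They involve only the blocks $I_{k+1},I_{k+2},\dots$, so they hold by (11) and (14). The point is therefore also the projection onto $K_b^N$.

At a test point of type 2, the omitted short links of the same parity have indices $i\ge q+2$. They are nonnegative functions, and they vanish at $y$ because $y_{i-1}-y_i\le2\delta$. Lemma 5 now gives $G^{p+1}(x)=G^n(x)$, so $j(x)\le p+1$. In case (b), the device holds only the short links of the parity of $p$, so $G^p(x)=G^n(x)$.

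Thus, at every simulated query, the true answer equals the simulated answer for some allowed $j$. A query depends only on the guesses for earlier queries. By induction, the true run coincides with one of the simulated runs.

**Step 7: the error.** Let $y^0$ and $y^1$ be the projections of the true output onto $K_0^N$ and $K_1^N$. The point $y^0$ is a test point of type 3, so $|\theta_N(y^0)|\le1/(6N)$.

Add the odd long links evaluated at $y^1$ and the even long links evaluated at $y^0$. This gives
$$\sum_{k=1}^N(-1)^{k+1}\theta_k(y^1-y^0)\ge1-\frac13-\theta_N(y^0)\ge\frac12 .$$
The linear functionals $\theta_1,\dots,\theta_N$ are orthogonal, with squared norms at most $1/(Jv_n^2)$. Moreover, $v_n^2\ge\zeta^{2n}D^2/n$ and $n\le2NJ$. Therefore
$$\|y^1-y^0\|^2\ge\frac{Jv_n^2}{4N}\ge\frac{\zeta^{2n}D^2}{8N^2}.$$
Finally, $\zeta^{2n}\ge e^{-2n/\omega}\ge e^{-2-32n/\sqrt\kappa}$. By (12) and the triangle inequality,
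$$f(x_{\rm out})-f_*\ge\frac\ell{12}\|y^1-y^0\|^2\ge\frac{LD^2}{768N^2}\,e^{-2-32n/\sqrt\kappa}.$$
This holds with probability at least $\frac34\cdot\frac23=\frac12$. Since $N\le33R$ and $n\le65RJ$, averaging over $e_1,\dots,e_n$ yields a fixed instance with the claimed expected error. ∎

### Proof of Theorem 1

**Lower bound.** Apply the three cases of Lemma 3, each with the largest allowed $D$. This gives the three terms in the bracket of (4). A term with $D=0$ needs no proof.

The term $\mathcal S$ is classical, and we recall the argument. Let $s>0$ and $d=1$. Give every device the function $\frac\lambda2(x-a)^2$, or give every device $\frac\lambda2(x+a)^2$, with Gaussian noise of variance $s^2$. Take $\lambda$ to be the point of $[\mu,L]$ nearest to $s/(2B\sqrt{MT})$, and let
$$a=\min\Big\{B,\frac{s}{2\lambda\sqrt{MT}}\Big\}.$$
The Kullback–Leibler divergence between the two transcripts is $2MT\lambda^2a^2/s^2\le1/2$. By Pinsker's inequality, on one of the two instances the output fails to have the correct sign with probability at least $1/4$. Hence $\mathcal E\ge\lambda a^2/8\ge\mathcal S/32$.

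Averaging the four lower bounds proves (4).

**Upper bound when $\mathcal S=s^2/(\mu MT)$.** First let $R\ge4$, and put $R'=\lfloor R/4\rfloor\ge R/7$. Run the restarted method with parameters $(H,R')$. Let $\tilde x$ be the projection of the averaged output onto the ball of radius $B$ around $x_0$. Then $\|\tilde x-x_*\|\le2B$, and the projection does not increase the distance to $x_*$. Lemmas 2 and 4 give
$$\mathbb E\|\tilde x-x_*\|^2\le C\min\Big\{B^2,\ B^2e^{-cT/\sqrt\kappa}+\frac{\sigma^2}{\mu^2R^2}+\frac{s^2}{\mu^2T}\Big\}.\tag{15}$$
Here the factor $\kappa/T^2$ arising from $\Gamma$ is at most 1 if $T\ge\sqrt\kappa$. If $T<\sqrt\kappa$, then (15) already follows from $\|\tilde x-x_*\|\le2B$.

Next, let all devices query a common point $H$ times per round and average the answers. This simulates a single device holding $f$, with zero heterogeneity, one query per round and variance $s^2/(MH)$. Run the restarted method on this device, from $\tilde x$, with parameters $(1,R')$. For a single device $\Delta=f-f_*$, so Lemma 2 gives
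$$\mathbb Ef(x_{\rm out})-f_*\le\frac{7L}{R'^2}e^{-R'/(10\sqrt\kappa)}\,\mathbb E\|\tilde x-x_*\|^2+\frac{8s^2}{\mu MHR'} .$$
The two stages use at most $4R'\le R$ rounds. Together with (15), this proves (3).

Now let $R\le3$. If $H=1$, output $x_0$, whose error is at most $LB^2/2$. If $H\ge2$, the restarted method with parameters $(\lfloor H/2\rfloor,1)$ needs no communication before the final averaging, so it fits into one round. It again gives (15), and $f(\tilde x)-f_*\le\frac L2\|\tilde x-x_*\|^2$ yields (3).

**Upper bound when $\mathcal S<s^2/(\mu MT)$.** In this case $s/\sqrt{MT}>\mu B$. Hence $\mathcal S\ge\mu B^2$ and $\min\{B^2,s^2/(\mu^2T)\}=B^2$.

We use the following result of Lan [19]. For a convex $L$-smooth function on a ball of radius $B$, accelerated stochastic approximation with $R$ unbiased gradients of variance at most $\bar s^2$ has expected error at most $C(LB^2/R^2+\bar sB/\sqrt R)$. If $\mathcal S=LB^2$, output $x_0$. Otherwise, apply this result to minibatches, with $\bar s^2=s^2/(MH)$. In both cases the error is at most $C(LB^2/R^2+\mathcal S)$. Considering $R\le\sqrt\kappa$ and $R>\sqrt\kappa$ separately, we have
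$$\frac{LB^2}{R^2}\le\frac{eLB^2}{R^2}e^{-R/\sqrt\kappa}+\mu B^2,$$
and (3) follows. ∎

### Proof of Corollaries 1 and 2

Put $\chi=R/\sqrt\kappa$. For fixed $a,k>0$, the positive solution of $\chi^ke^{a\chi}=y$ is $\Theta(\ln(1+y^{1/k}))$, uniformly in $y>0$. Multiplying $y$ by a constant changes this quantity by at most a constant factor. We also use the identities
$$\frac{LB^2}{R^2}=\frac{\mu B^2}{\chi^2},\qquad\frac{L\sigma^2}{\mu^2R^4}=\frac{\sigma^2}{L\chi^4}.$$

For Corollary 1, the bound (4) gives, for every $H$,
$$\mathcal E\ge c\min\Big\{\frac{\mu B^2}{\chi^2},\frac{\sigma^2}{L\chi^4}\Big\}e^{-C\chi}.$$
The upper bound (3) has the same form, plus the term $CLB^2R^{-2}e^{-cT/\sqrt\kappa}$. That term is at most $\epsilon/2$ once $T\ge C\sqrt\kappa\ln(2+LB^2/\epsilon)$. Solving for $\chi$ gives the stated number of rounds. Rounding $H$ up adds at most $R$ queries, which does not change the order of $T$. For $H=1$ we have $T=R$, and both bounds reduce to $\mu B^2\chi^{-2}e^{-\Theta(\chi)}$ up to constant factors.

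For Corollary 2, the assumption on $T$ and (3) give
$$\mathcal E\le C\epsilon+C\Big(\frac{\sigma^2}{L\chi^4}+\frac{M\epsilon}{\chi^2}\Big)e^{-c\chi},$$
which proves the first claim. The assumption on $B$ and (4) with $J=2$ give
$$\mathcal E\ge c\Big(\frac{\sigma^2}{L\chi^4}+\frac{\sqrt M\,\epsilon}{\chi^2}\Big)e^{-2C\chi}.$$
So $\mathcal E\le K\epsilon$ forces both $\chi\ge c_K\ln(1+\sigma^2/(L\epsilon))$ and $\chi\ge c_K\ln(1+M)$. Averaging these two inequalities proves the converse. ∎
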